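\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\luk}{\L ukasiewicz}
\newcommand{\FP}{\mathcal{F}_{\mathbb{P}}}
\newcommand{\FBL}{\mathcal{F}_{\mathbb{BL}}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[States of product algebras and BL-algebras]{Integral representation of states on product algebras and on countable BL-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which maps on the formulas of product logic are expected truth values. Flaminio, Godo and Ugolini proposed four axioms for this purpose, but their integral representation theorem fails for every positive number of variables. We give axioms in two variables for which the theorem holds on all free product algebras. We extend it to all countable product algebras, with measures on homomorphisms, and to arbitrary ones, with measures on a compact space of characters. Our axioms involve a limit and inequalities of unbounded length, and we prove that neither feature can be avoided. Dropping the limit axiom gives exactly de Finetti coherence, in the sense of avoiding a uniform sure loss. Finally, we axiomatize the integrals on every countable BL-algebra, in particular on the countably generated free ones, when truth values are taken in a geometric ordinal sum of \luk\ t-norms. Each of these t-norms generates the variety of BL-algebras.
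\end{abstract}

\maketitle

\section{Introduction}

In H\'ajek's fuzzy logics \cite{H98}, conjunction is a continuous t-norm on $[0,1]$ and implication is its residuum. The main examples are \luk, G\"odel and product logic, while the basic logic BL collects the laws common to all continuous t-norms. A probability measure on truth-value assignments gives each formula an expected truth value. One would like to recognize the resulting maps, called \emph{states}, by axioms that mention only formulas.

For \luk\ logic such axioms were given by Mundici \cite{Mu}. Kroupa \cite{Kr} and Panti \cite{Pa} proved that the states of any MV-algebra correspond one-one to the regular Borel probability measures on its space of $[0,1]$-valued homomorphisms. Integrals on finitely generated free algebras have also been axiomatized for G\"odel logic \cite{AGM} and Nilpotent Minimum logic \cite{AG}. K\"uhr and Mundici \cite{KM} related integrals to de Finetti's betting criterion whenever the set of assignments is closed, which is not the case in product logic. Other notions of state serve different purposes. For instance, Bosbach states \cite{Ge} do not distinguish $a$ from $\neg\neg a$, and the states of semihoops in \cite{FU} turn products into sums.

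The closest work to ours is that of Flaminio, Godo and Ugolini \cite{FGU}. They consider normalized monotone lattice valuations $s$ on the free $n$-generated product algebra $\FP(n)$ such that $s(f)=0$ implies $s(\neg\neg f)=0$. Their main theorem asserts that each such map is the integral with respect to a unique Borel probability measure on $[0,1]^n$. A corrigendum \cite{FGUc}, prompted by an example of Aguzzoli, withdraws a different claim, namely that the state space is closed. Non-free product algebras are not treated in \cite{FGU}, and two problems are left open there: to find a coherence criterion for product logic, and to axiomatize states of free BL-algebras.

Our results are as follows.
\begin{enumerate}
\item The representation theorem of \cite{FGU} is false for every $n\geq1$ (Proposition \ref{prop:false}). To our knowledge this has not been recorded before.
\item With new axioms, the theorem holds for free product algebras on any set of generators and for all countable product algebras. It holds for every product algebra if implication is required to be preserved only almost surely (Theorem \ref{thm:main} and Corollary \ref{cor:free}).
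\item No axioms that each mention finitely many values of $s$ can repair the theorem. Even in the presence of our limit axiom, axioms mentioning a bounded number of values cannot do so (Theorem \ref{thm:sharp}).
\item A book on product formulas avoids uniform sure loss iff it extends to a map satisfying our finitary axioms (Theorem \ref{thm:definetti}).
\item For each $q\in(0,1)$, take the ordinal sum of \luk\ t-norms on the intervals $[1-q^i,1-q^{i+1}]$, $i\geq 0$. We axiomatize the expected truth values for this t-norm on every countable BL-algebra, and find a canonical representing measure (Theorem \ref{thm:BL}). These t-norms are generic for BL, so this answers the second problem for this choice of truth values.
\end{enumerate}

Our positivity axiom comes from Hausdorff's moment problem \cite{Ha}. The proof of (2) follows the plan of Choquet's proof of Bernstein's theorem and of its extension to abelian semigroups; see \cite[\S2]{Ph} and \cite[Ch.~4, \S6]{BCR}. That extension assumes the positivity of all mixed differences, which involves arbitrarily many variables. The additional work here consists in deriving enough of this positivity from axioms in two variables.

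The sections are arranged as follows. Section \ref{sec:pre} collects facts about chains. Section \ref{sec:states} introduces the axioms and compares them with those of \cite{FGU}. Section \ref{sec:int} proves the representation theorem, Section \ref{sec:ext} deals with extremal states and coherence, and Section \ref{sec:BL} treats BL-algebras. Three technical proofs are postponed to an appendix.

\section{Product algebras, BL-algebras and their chains}\label{sec:pre}

We refer to \cite{H98} for background. A \emph{BL-algebra} is a bounded, integral, commutative residuated lattice $(A,\cdot,\to,\wedge,\vee,0,1)$ in which $(a\to b)\vee(b\to a)=1$ and $a(a\to b)=a\wedge b$. In particular, $b\leq a$ implies that $b$ is a multiple of $a$. We assume $0\neq1$ and write $\neg a=a\to0$ and $a^0=1$.

A \emph{filter} is a nonempty upper set closed under products. A proper filter $P$ is \emph{prime} if $a\vee b\in P$ implies $a\in P$ or $b\in P$. In that case $A/P$ is a chain, and $A$ is a subdirect product of these chains. Hence the lattice of $A$ is distributive, and the maps $a\mapsto ac$ and $a\mapsto a^k$ preserve $\wedge$ and $\vee$.

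The algebra $[0,1]_\Pi$ has the usual product, with $a\to b=b/a$ for $a>b$. \emph{Product algebras} are the members of the variety it generates, and in them $\neg a$ and $\neg\neg a$ are complementary idempotents. The free product algebra $\FP(I)$ consists of the term functions $[0,1]^I\to[0,1]$ in variables $x_i$, $i\in I$. These functions are Borel. Every product chain has the form $\{0\}\cup G^-$, where $G^-=\{g\in G\mid g\leq1\}$ is the negative cone of a totally ordered abelian group, and $a\to b=\min(1,b/a)$ on $G^-$ \cite[\S4.1]{H98}.

The rest of this section is needed only for Section \ref{sec:BL}. We state the ordinal sum decomposition of Aglian\`o and Montagna together with the usual description of totally ordered Wajsberg hoops by ordered groups.

\begin{theorem}[\cite{AM}]\label{thm:AM}
Let $C$ be a BL-chain. Then $C\setminus\{1\}$ is partitioned into intervals, called \emph{components}, with the following properties.
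\begin{itemize}
\item[(i)] If $b$ lies in a lower component than $a$, then $ab=a\to b=b$.
\item[(ii)] For each component $K$ there are a totally ordered abelian group $(G,+)$, a bound $e\in G^{>0}\cup\{\infty\}$, and an order-reversing bijection of $K\cup\{1\}$ onto $\{x\in G\mid 0\leq x\leq e\}$. If $a,b$ have coordinates $x,y$ under this bijection, then $ab$ and $a\to b$ have coordinates $\min(x+y,e)$ and $\max(y-x,0)$.
\end{itemize}
\end{theorem}

In any BL-algebra we write $b\lhd a$ if $b\leq a$ and $a\to b=b$. In a chain this means that either $a=1$, or $b$ lies in a lower component than $a$.

If $a$ has coordinate $x$ in a component with $e<\infty$, put
$$u(a)=\sup\{j/m\mid j\geq0,\ m\geq1,\ je\leq mx\}\in[0,1].$$
Put $u(a)=0$ if $e=\infty$ or $a=1$. Then $u(a^k)=\min(1,k\,u(a))$.

The number $u(a)$ can be recovered from terms in $a$. In any BL-algebra let $a^+=(a\to a^2)\to a$, and define $a_{r,j}$ for $0\leq j<2^r$ by
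$$a_{0,0}=a,\qquad a_{r+1,2j}=(a_{r,j})^2,\qquad a_{r+1,2j+1}=(a_{r,j})^+.$$

\begin{lemma}\label{lem:dyadic}
In every BL-algebra, $a_{r,j}\leq(a_{r,j+1})^k$ for all $k$ and all $j<2^r-1$. In every BL-chain,
$$u(a)=\lim_{r}2^{-r}\,|\{j\mid a_{r,j}\neq1\}|.$$
\end{lemma}
\begin{proof}
We may work in a chain and assume $a<1$, with coordinate $x$. If $e=\infty$, then $a_{r,j}=1$ for $j\geq1$, and both claims follow. Otherwise $a^2$ and $a^+$ have coordinates $\min(2x,e)$ and $\max(2x-e,0)$. By induction, the coordinate of $a_{r,j}$ is $2^rx-je$ truncated to $[0,e]$. So $a_{r,j}\neq1$ iff $je<2^rx$, which gives the limit. If $a_{r,j+1}\neq1$, then $a_{r,j}$ is the least element of the component, which gives the inequality.
\end{proof}

\begin{remark}\label{rem:real}
Call a BL-chain \emph{real} if $u(a)>0$ for all $a<1$. Each component then has $e<\infty$ and no infinitesimal coordinates, so $u$ itself can serve as coordinate, with $G\subseteq\mathbb{R}$ and $e=1$. A filter that meets a component contains it. Thus the nontrivial quotients of a real chain are obtained by collapsing an upper set of components to $1$ and leaving the others unchanged. They are real as well.
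\end{remark}

\section{States of product algebras}\label{sec:states}

For a map $s:A\to\mathbb{R}$ and $b\in A$, let $\nabla_bs(a)=s(a)-s(ab)$. These operators commute, and
$$\nabla_b^ks(a)=\sum_{j=0}^k(-1)^j\binom kj s(ab^j).$$

\begin{definition}\label{def:state}
A \emph{prestate} of a product algebra $A$ is a map $s:A\to[0,1]$ such that, for all $a,b\in A$:
\begin{itemize}
\item[S1.] $s(0)=0$ and $s(1)=1$;
\item[S2.] $s(a\wedge b)+s(a\vee b)=s(a)+s(b)$;
\item[H.] $\nabla_b^ks(a)\geq0$ for every $k\geq0$.
\end{itemize}
A \emph{$\Pi$-state} is a prestate that also satisfies, for all $a\in A$,
\begin{itemize}
\item[R.] $s(\neg a)=\lim_k\nabla_a^ks(1)$.
\end{itemize}
\end{definition}

By an \emph{integral} on $\FP(I)$ we mean a map $s(f)=\int f\dd\mu$, with $\mu$ a regular Borel probability measure on $[0,1]^I$. Every integral is a $\Pi$-state, because $\nabla_g^ks(f)=\int f(1-g)^k\dd\mu$ and $(1-f)^k$ converges boundedly to $\neg f$.

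\begin{proposition}\label{prop:basic}
Every prestate satisfies {\rm S3} below, and every $\Pi$-state satisfies {\rm S4}.
\begin{itemize}
\item[S3.] If $b\leq a$, then $s(b)\leq s(a)$.
\item[S4.] If $s(a)=0$, then $s(\neg\neg a)=0$.
\end{itemize}
\end{proposition}
\begin{proof}
If $b\leq a$, then $s(a)-s(b)=\nabla_{a\to b}s(a)\geq0$. If $s(a)=0$, then $\nabla_a^ks(1)=1$ for all $k$. So R gives $s(\neg a)=1$, and S2 gives $s(\neg\neg a)=0$.
\end{proof}

\subsection{The axioms S1--S4 do not suffice}
The states of \cite{FGU} are the maps $\FP(n)\to[0,1]$ satisfying S1--S4, and \cite[Theorem 4.8]{FGU} asserts that they are all integrals.

\begin{proposition}\label{prop:false}
For every $n\geq1$, some map $\FP(n)\to[0,1]$ satisfies {\rm S1--S4} and is not an integral.
\end{proposition}
\begin{proof}
Let $t=(\frac12,\ldots,\frac12)$ and $s(f)=2f(t)-f(t)^2$. Since $r\mapsto2r-r^2$ is an increasing bijection of $[0,1]$, the map $s$ is a homomorphism of bounded lattices. This gives S1--S3. If $s(f)=0$, then $f(t)=0$, so $s(\neg\neg f)=0$. Now $s(x_1)=\frac34$ and $s(x_1^2)=\frac7{16}$. A representing measure would therefore have $\int(x_1-\frac34)^2\dd\mu=-\frac18$.
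\end{proof}

\begin{remark}
The example contradicts \cite[Proposition 4.1]{FGU}, where the linear extension of $s$ is claimed to be monotone. Axiom S3 gives no control over general linear combinations with negative coefficients. Also, evaluation at $t$ is the midpoint of $s$ and evaluation at $(\frac14,\ldots,\frac14)$. Hence homomorphisms need not be extremal among the maps satisfying S1--S4, contrary to \cite[Theorem 5.4]{FGU}.
\end{remark}

\section{Integral representation}\label{sec:int}

Fix a product algebra $A$. A \emph{character} is a map $\chi:A\to[0,1]$ preserving $0$, $1$, $\cdot$, $\wedge$ and $\vee$. The characters form a compact subspace $X(A)$ of $[0,1]^A$, which contains the set $\cH(A)$ of homomorphisms into $[0,1]_\Pi$. Each character is a prestate, since $\nabla_b^k\chi(a)=\chi(a)(1-\chi(b))^k$. Our task is to show that every extremal prestate is a character. We first reduce the question to a chain.

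Let $\cC$ be the convex cone of all $s:A\to\mathbb{R}$ satisfying $s(0)=0$, S2 and H. Its members are nonnegative and monotone. For $s\in\cC$ and $c\in A$ put
$$s_c(a)=s(ac),\qquad s^c(a)=\lim_ms(ac^m).$$
Both maps belong to $\cC$.

\begin{lemma}\label{lem:est}
If $s\in\cC$ and $x\leq d^m$, then $0\leq s(x)-s(xd^l)\leq l\,s(1)/(m+1)$ for all $l\geq 0$.
\end{lemma}
\begin{proof}
Write $x=yd^m$ and $\delta_j=s(yd^j)-s(yd^{j+1})$. By H with $k=1,2$, the $\delta_j$ are nonnegative and nonincreasing. Since $\delta_0+\cdots+\delta_m\leq s(1)$, we have $\delta_j\leq s(1)/(m+1)$ for $j\geq m$. Now sum over $m\leq j<m+l$.
\end{proof}

\begin{lemma}\label{lem:split}
If $s\in\cC$ and $c\in A$, then $s-s^c\in\cC$.
\end{lemma}
\begin{proof}
We first show that, for all $a,b\in A$,
\begin{equation}\label{eq:meet}
\lim_ms(a(b\wedge c^m))=s^c(ab).
\end{equation}
Lemma \ref{lem:est}, applied to $x=a(b\wedge c^m)\leq c^m$, gives
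$$s(abc^m)\leq s(a(b\wedge c^m))\leq s(abc^l)+\frac{l\,s(1)}{m+1}.$$
Letting $m\to\infty$ and then $l\to\infty$ proves \eqref{eq:meet}.

By S2 and \eqref{eq:meet}, for $j\geq1$,
$$s(a(b\vee c^m)^j)=s(ab^j)+s(ac^{mj})-s(a(b^j\wedge c^{mj}))\ \longrightarrow\ (s-s^c)(ab^j)+s^c(a)$$
as $m\to\infty$. The same limit formula is trivially true for $j=0$. For $k\geq1$, the constant $s^c(a)$ cancels in the alternating binomial sum over $j$. Hence
$$\nabla_b^k(s-s^c)(a)=\lim_m\nabla_{b\vee c^m}^ks(a)\geq0.$$
The case $k=0$ is the inequality $s^c\leq s$. The other conditions defining $\cC$ are linear equations.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $s$ be a prestate of a product chain $C$ such that $\lim_ms(c^m)=0$ for all $c<1$. Then $\nabla_b^k\nabla_cs(a)\geq0$ for all $a,b,c\in C$ and $k\geq0$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app}.
\end{proof}

\begin{proposition}\label{prop:extreme}
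Every extremal prestate of $A$ is a character.
\end{proposition}
\begin{proof}
Let $s$ be extremal. A member of $\cC$ vanishing at $1$ is zero, so extremality gives
\begin{equation}\label{eq:ray}
s'\in\cC\ \text{ and }\ s-s'\in\cC\quad\Longrightarrow\quad s'=s'(1)\,s.
\end{equation}
By Lemma \ref{lem:split}, $s^c=s^c(1)\,s$ for every $c$. Moreover $s^c(ac)=s^c(a)$. Thus each $c$ either satisfies $\lim_ms(c^m)=0$ or belongs to
$$P=\{c\in A\mid s(ac)=s(a)\text{ for all }a\in A\}.$$
The set $P$ is a proper filter. If $c\vee d\in P$, then $1=s(c^m\vee d^m)\leq s(c^m)+s(d^m)$ for all $m$, so $c\in P$ or $d\in P$. Hence $P$ is prime.

If $a\to b\in P$, then $s(a)=s(a(a\to b))\leq s(b)$. Therefore $s$ factors through a prestate of the chain $A/P$. Being monotone on this chain, it preserves $\wedge$ and $\vee$. The induced prestate satisfies the hypothesis of Lemma \ref{lem:chain}, so $s-s_c=\nabla_cs\in\cC$ for all $c$. Now \eqref{eq:ray} yields $s_c=s(c)\,s$, that is, $s(ac)=s(a)s(c)$.
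\end{proof}

\begin{theorem}[Integral representation]\label{thm:main}
Let $A$ be any product algebra and $s:A\to[0,1]$.
\begin{enumerate}
\item The map $s$ is a prestate iff there is a regular Borel probability measure $\mu$ on $X(A)$ such that
$$s(a)=\int_{X(A)}\chi(a)\dd\mu(\chi)\qquad\text{for all }a\in A.$$
This measure is unique.
\item A prestate $s$ is a $\Pi$-state iff, for each pair $a,b\in A$, the equality $\chi(a\to b)=\chi(a)\to\chi(b)$ holds for $\mu$-almost every $\chi$.
\item If $A$ is countable, integration is a bijection from the Borel probability measures on $\cH(A)$ onto the $\Pi$-states of $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The prestates form a compact convex subset of $[0,1]^A$. Integration maps the weak$^*$ compact convex set of regular probability measures on $X(A)$ into it, continuously and affinely. By Proposition \ref{prop:extreme} the image contains all extremal prestates, so by the Krein--Milman theorem it contains all prestates. The functions $\chi\mapsto\chi(a)$ span a unital subalgebra of $C(X(A))$ that separates points. Uniqueness follows from the Stone--Weierstrass and Riesz theorems.

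(2) Let $N_a=\{\chi\mid\chi(a)=\chi(\neg a)=0\}$, a closed set. Since $\neg a$ is idempotent and $a\cdot\neg a=0$, we have $\chi(\neg a)\in\{0,1\}$, and $\chi(\neg a)=1$ forces $\chi(a)=0$. Thus
$$\lim_k\nabla_a^ks(1)=\lim_k\int(1-\chi(a))^k\dd\mu=\mu\{\chi\mid\chi(a)=0\}=s(\neg a)+\mu(N_a).$$
So R says that every $N_a$ is null. It remains to see that $\chi\notin N_a$ iff $\chi(a\to b)=\chi(a)\to\chi(b)$ for all $b$. If $\chi(a)>0$, this equality follows from $\chi(a)\chi(a\to b)=\min(\chi(a),\chi(b))$. If $\chi(\neg a)=1$, both sides are $1$. If $\chi\in N_a$, it fails for $b=0$.

(3) We have just seen that $\cH(A)=X(A)\setminus\bigcup_aN_a$. For countable $A$ this is a Borel set, and it has full measure iff every $N_a$ is null. Regularity is automatic, as $X(A)$ is compact and metrizable.
\end{proof}

\begin{corollary}\label{cor:free}
For every set $I$, a map $s:\FP(I)\to[0,1]$ is a $\Pi$-state iff there is a regular Borel probability measure $\nu$ on $[0,1]^I$ with $s(f)=\int f\dd\nu$ for all $f$. This measure is unique.
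\end{corollary}
\begin{proof}
Let $s$ be a $\Pi$-state with measure $\mu$, and let $\nu$ be the image of $\mu$ under the continuous map $\rho(\chi)=(\chi(x_i))_{i\in I}$. By Theorem \ref{thm:main}(2) and induction on a term for $f$, we have $\chi(f)=f(\rho(\chi))$ almost everywhere. Hence $\nu$ represents $s$. It is unique because $s$ determines the integrals of all monomials. The converse was noted after Definition \ref{def:state}.
\end{proof}

\begin{example}
Countability cannot be dropped from Theorem \ref{thm:main}(3). Let $A$ be the product algebra of measurable functions $[0,1]\to[0,1]$ modulo null sets, and let $s$ be the Lebesgue integral, which is a $\Pi$-state. Let $c$ be the constant $\frac12$ and let $h\in\cH(A)$. Repeated bisection gives nested intervals $E_k$ of length $2^{-k}$, $k\geq1$, with $h(1_{E_k})=1$. The function $a=2^{-\sum_k1_{E_k}}$ has $\neg a=0$, so $h(a)>0$. From $a\cdot1_{E_k}\leq c^k$ we get $h(a)\leq h(c)^k$ for all $k$. Thus $h(c)=1$ for every homomorphism $h$, whereas $s(c)=\frac12$.
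\end{example}

\subsection{The form of the axioms}
Axiom R involves infinitely many values of $s$, and H has instances of unbounded length in two variables. The next theorem shows that each of these features is needed.

\begin{theorem}\label{thm:sharp}
Let $n,N\geq1$. In each of the following cases there is a map $s:\FP(n)\to[0,1]$ that is not an integral and has the stated properties.
\begin{enumerate}
\item On each finite subset of $\FP(n)$, $s$ agrees with some integral.
\item The map $s$ satisfies {\rm S1}, {\rm S2} and {\rm R}, and on each set of at most $N$ elements it agrees with some integral.
\item Provided $n\geq2$: $s$ satisfies {\rm S1--S4}, and for each $a\in\FP(n)$ the map $g\mapsto s(g(a))$ is an integral on $\FP(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By induction on terms, for each $f$ there is a polynomial $p_f$, either $0$ or $t^m$ with $m\geq0$, such that $f(t,\ldots,t)=p_f(t)$ for $0<t\leq1$.

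(1) Let $\nu$ be the average of Lebesgue measure on $[0,1]$ and the Dirac measure $\delta_0$, and put $s(f)=\int p_f\dd\nu$. Then $s(\neg x_1)=0$ and $\lim_k\nabla_{x_1}^ks(1)=\frac12$, so R fails. For any degree $d$, Gaussian quadrature \cite[\S\S3.3--3.4]{Sz} gives a probability measure on finitely many points of the open interval $(0,1)$ that has the same moments as $\nu$ up to degree $d$. Placed on the diagonal of $[0,1]^n$, it represents $s$ on all $f$ with $\deg p_f\leq d$.

(2) Let $K=N+1$ and
$$s(f)=\frac1{K2^K-1}\Big(2^K\sum_{i=0}^{K-1}p_f(2^{-i})-p_f(2^{-K})\Big).$$
This is an affine combination of evaluations, so it satisfies S1, S2 and R. It is not an integral, since $\prod_{i<K}(x_1-2^{-i})^2$ would have a negative integral.

Let $S$ have at most $N$ elements. Choose a polynomial $z^K-\sum_{i<K}c_iz^i$ whose roots all lie in $(0,1]$ and include $1$ and every nonzero $p_f(\frac12)$, $f\in S$. Then $|c_i|\leq\binom Ki\leq2^K$ and $\sum_ic_i=1$. Moreover $p_f(2^{-K})=\sum_{i<K}c_ip_f(2^{-i})$ for $f\in S$. So on $S$ the map $s$ is represented by the probability measure with mass $(2^K-c_i)/(K2^K-1)$ at $(2^{-i},\ldots,2^{-i})$, $i<K$. In particular $s$ takes values in $[0,1]$.

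(3) Order the free abelian group on $x,y$ so that $x^my^k\leq1$ iff either $m>0$, or $m=0$ and $k\geq0$. Let $C$ be the resulting product chain. It is generated by $x$ and $y$, so it is a quotient of $\FP(n)$. Define $s$ through $C$ by $s(0)=0$ and
$$s(x^my^k)=\begin{cases}2^{-m}&\text{if }k\leq0,\\ \frac12(2^{-m}+4^{-m})&\text{if }k>0.\end{cases}$$
This map is monotone on $C$ and vanishes only at $0$, so S1--S4 hold. If $a$ has image $x^my^k$, then $g\mapsto s(g(a))$ is represented by $\delta_{2^{-m}}$ when $k\leq0$, and by $\frac12(\delta_{2^{-m}}+\delta_{4^{-m}})$ when $k>0$. If $a$ has image $0$, it is represented by $\delta_0$. Finally $s(y)=1$, so an integral would have $s(xy)=s(x)$. But $s(xy)=\frac38$ and $s(x)=\frac12$.
\end{proof}

\section{The state space, extremal points and coherence}\label{sec:ext}

With the new axioms, the extremal states are the ones intended in \cite{FGU}.

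\begin{theorem}\label{thm:ext}
For every product algebra $A$, the extremal prestates are exactly the characters, and the extremal $\Pi$-states are exactly the homomorphisms into $[0,1]_\Pi$.
\end{theorem}
\begin{proof}
The bijection of Theorem \ref{thm:main}(1) is affine, and the extremal regular probability measures are the Dirac measures. The conditions $\mu(N_a)=0$ define a face. Its extremal points are the Dirac measures at characters lying in no $N_a$.
\end{proof}

\begin{proposition}\label{prop:dense}
For finite $n$, the set $\cH(\FP(n))$ is dense in $X(\FP(n))$.
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app}.
\end{proof}

A \emph{book} is a map $\beta:\{f_1,\ldots,f_r\}\to[0,1]$ with $f_i\in\FP(n)$. We call it \emph{coherent} if it avoids uniform sure loss: there are no stakes $\sigma_i\in\mathbb{R}$ and $\varepsilon>0$ such that $\sum_i\sigma_i(\beta(f_i)-f_i(t))\leq-\varepsilon$ for all $t\in[0,1]^n$.

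\begin{theorem}\label{thm:definetti}
The prestates of $\FP(n)$ form the closed convex hull of $\cH(\FP(n))$. A book is coherent iff it extends to a prestate.
\end{theorem}
\begin{proof}
The first claim follows from Theorem \ref{thm:ext}, Proposition \ref{prop:dense} and the Krein--Milman theorem. By the usual separation argument (cf.\ \cite{KM}), $\beta$ is coherent iff $(\beta(f_i))_i$ lies in the closed convex hull of the vectors $(f_i(t))_i\in\mathbb{R}^r$. By the first claim and compactness, this hull is the image of the set of prestates under $s\mapsto(s(f_i))_i$.
\end{proof}

\section{States of BL-algebras}\label{sec:BL}

An expected truth value depends on the t-norm, and not only on the logic of that t-norm. So for BL a t-norm has to be chosen. Fix $q\in(0,1)$, and let $[0,1]_q$ be the BL-chain of the ordinal sum of affinely rescaled \luk\ t-norms on $[1-q^i,1-q^{i+1}]$, $i\geq0$. It is a real chain with components $[1-q^i,1-q^{i+1})$. We say that the points $t$ of this component have \emph{level} $i$. They satisfy
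\begin{equation}\label{eq:scale}
1-t=q^i\big(q+(1-q)u(t)\big),\qquad 1-\lim_kt^k=q^i,
\end{equation}
where powers are taken in $[0,1]_q$.

This chain generates the variety of BL-algebras \cite{AM}, so the free BL-algebra $\FBL(I)$ consists of its term functions. Its first $n+1$ components, together with $1$, form a copy of the chain on which Aguzzoli and Bova \cite{AB} describe $\FBL(n)$.

For a monotone map $s:A\to[0,1]$ write $s^\infty(a)=\lim_ks(a^k)$. Recall the notation $a^+$ and $b\lhd a$ from Section \ref{sec:pre}.

\begin{definition}
A \emph{$q$-state} of a BL-algebra $A$ is a map $s:A\to[0,1]$ satisfying S1, S2, S3 and, for all $a,b\in A$:
\begin{itemize}
\item[B1.] $s(a^2)+s(a^+)-2s(a)=q\,(s^\infty(a^+)-s^\infty(a))$;
\item[B2.] if $b\lhd a$, then $1-s^\infty(a)\leq q\,(1-s^\infty(b))$.
\end{itemize}
\end{definition}

Representing measures are not unique in general. On $\FBL(1)$, for example, \eqref{eq:scale} shows that evaluation at a point of level $2$ is a mixture of evaluation at a point of level $1$ and evaluation at $1$. To remove this ambiguity, call a homomorphism $h:A\to[0,1]_q$ \emph{gapless} if the levels it attains form an initial segment of $\{0,1,2,\ldots\}$.

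\begin{theorem}[Integral representation for BL]\label{thm:BL}
Let $A$ be a countable BL-algebra and $q\in(0,1)$. The following are equivalent for a map $s:A\to[0,1]$.
\begin{enumerate}
\item The map $s$ is a $q$-state.
\item There is a Borel probability measure $\mu$ on the homomorphisms $A\to[0,1]_q$ such that $s(a)=\int h(a)\dd\mu(h)$ for all $a$.
\item There is exactly one such measure concentrated on the gapless homomorphisms.
\end{enumerate}
\end{theorem}

We first use B1 to represent $s$ by a measure on prime filters. Then we use B2 to turn this into a measure on homomorphisms.

Let $A$ be countable, let $s$ be a $q$-state, and put $W=1-s^\infty$. We regard filters as points of the compact metrizable space $2^A$. Let $Z$ be the set of prime filters $P$ with $A/P$ real, and let $O_a=\{P\in Z\mid a\notin P\}$. By Lemma \ref{lem:dyadic} the maps $P\mapsto u(a/P)$ are Borel, and hence so is $Z$.

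\begin{lemma}\label{lem:omega}
There is a Borel probability measure $\omega$ on $Z$ such that, for all $a\in A$,
$$W(a)=\omega(O_a),\qquad 1-s(a)=\int_{O_a}\big(q+(1-q)u(a/P)\big)\dd\omega(P).$$
\end{lemma}
\begin{proof}
The map $s^\infty$ satisfies S1--S3. By the Smiley--Horn--Tarski theorem \cite[\S IV-9]{GH}, such a map on a bounded distributive lattice extends to a finitely additive probability on the Boolean algebra that the lattice generates. Stone duality then gives a Borel probability measure $\omega$ on the prime \emph{lattice} filters of $A$ with $\omega\{P\mid a\in P\}=s^\infty(a)$. Since $s^\infty(a^2)=s^\infty(a)$ and $A$ is countable, almost every $P$ is closed under squares. As $ab\geq(a\wedge b)^2$, almost every $P$ is a prime filter.

Define $\lambda$ by $1-s=qW+(1-q)\lambda$. Equivalently,
\begin{equation}\label{eq:lambda}
W-\lambda=(s-s^\infty)/(1-q).
\end{equation}
Axiom B1 says that $2\lambda(a)=\lambda(a^2)+\lambda(a^+)$. Iterating, $\lambda(a)=2^{-r}\sum_j\lambda(a_{r,j})$. Lemma \ref{lem:dyadic} gives $s^\infty(a_{r,j})\leq s(a_{r,j})\leq s^\infty(a_{r,j+1})$, and hence
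$$0\leq\sum_j\big(s(a_{r,j})-s^\infty(a_{r,j})\big)\leq1.$$
By \eqref{eq:lambda}, Lemma \ref{lem:dyadic} and bounded convergence, it follows that
$$\lambda(a)=\lim_r2^{-r}\sum_jW(a_{r,j})=\int u(a/P)\dd\omega(P).$$

Apply this to $a^k$ and let $k\to\infty$. The left side tends to $W(a)=\omega\{P\mid a\notin P\}$, by \eqref{eq:lambda}. The right side tends to the measure of the subset $\{P\mid u(a/P)>0\}$. So for each $a$ these two sets differ by a null set, and $\omega(Z)=1$. The formula for $1-s(a)$ now follows from the definition of $\lambda$.
\end{proof}

The gapless homomorphisms form a Borel subset $\cG$ of $[0,1]^A$. Embeddings of chains preserve and reflect $\lhd$, and by Lemma \ref{lem:dyadic} they preserve $u$. Hence each $h\in\cG$ has its kernel $h^{-1}(1)$ in $Z$ and is determined by that kernel. An injective Borel map between standard Borel spaces is a Borel isomorphism onto a Borel set \cite[\S15.A]{Ke}. We may therefore identify $\cG$ with a Borel subset of $Z$. By Remark \ref{rem:real}, this subset contains every $P\in Z$ for which $A/P$ has finitely many components.

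Let $V_j$ be the set of $h\in\cG$ that attain level $j$, and let $\cG_j=V_j\setminus V_{j+1}$. Define $\pi_j:\cG\to\cG$ by replacing all values of level greater than $j$ by $1$. For a Borel measure $\nu$ on $\cG$, let $\nu^{[j]}$ be the image under $\pi_j$ of the restriction of $\nu$ to $V_j$. It is a measure on $\cG_j$.

\begin{lemma}\label{lem:nest}
We have $\omega(\cG)=1$, and $(\pi_j)_*\omega^{[j+1]}\leq q\,\omega^{[j]}$ for every $j\geq0$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BL}]
The implication $(3)\Rightarrow(2)$ is trivial.

\smallskip
$(2)\Rightarrow(1)$. The axioms are linear in $s$ and $s^\infty$. By bounded convergence it is enough to check them for a homomorphism $h$. Axioms S1--S3 are clear, and B2 follows from \eqref{eq:scale}. For B1 we may assume that $t=h(a)<1$, of level $i$. If $u(t)\leq\frac12$, then $u(t^2)=2u(t)$ and $t^+=1$, so both sides equal $q^{i+1}$. Otherwise $t^2$ and $t^+$ have level $i$, with $u(t^2)=1$ and $u(t^+)=2u(t)-1$, so both sides vanish.

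\smallskip
$(1)\Rightarrow(3)$. Put $\alpha_j=q^{-j}\omega^{[j]}$ and
$$\mu_j=\alpha_j+\sum_{i<j}\big(\alpha_i-(\pi_i)_*\alpha_{i+1}\big).$$
By Lemma \ref{lem:nest}, $\mu_j$ is a positive measure on $\cG_0\cup\cdots\cup\cG_j$. Also $(\pi_j)_*\mu_{j+1}=\mu_j$, and $\mu_0$ has mass $1$. The inverse limit of these spaces is $\cG$, because in a compatible sequence of homomorphisms the value at each $a$ is eventually constant. By Kolmogorov's extension theorem for standard Borel spaces, there is a unique probability measure $\mu$ on $\cG$ with $(\pi_j)_*\mu=\mu_j$ for all $j$. Any finite measure $\nu$ restricts to $\nu^{[i]}-(\pi_i)_*\nu^{[i+1]}$ on $\cG_i$. Hence $\mu$ is also the unique probability measure on $\cG$ with
\begin{equation}\label{eq:levels}
q^j\mu^{[j]}=\omega^{[j]}\qquad\text{for all }j.
\end{equation}

Fix $a$. Let $g_j(h)=q+(1-q)u(h(a))$ if $h(a)$ has level $j$, and $g_j(h)=0$ otherwise. Then $g_j=g_j\circ\pi_j$, and $g_j$ vanishes outside $V_j$. By \eqref{eq:scale}, \eqref{eq:levels} and Lemma \ref{lem:omega},
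$$\int(1-h(a))\dd\mu=\sum_jq^j\!\int g_j\dd\mu^{[j]}=\sum_j\int g_j\dd\omega^{[j]}=\int\sum_jg_j\dd\omega=1-s(a).$$
So $\mu$ represents $s$.

Suppose that $\nu$ is another probability measure on $\cG$ representing $s$, and put $\omega'=\sum_{i\geq0}(1-q)q^i(\pi_i)_*\nu$. We have $\pi_i(h)\in O_a$ iff $h(a)<1$ has level at most $i$. So \eqref{eq:scale} gives
$$\omega'(O_a)=\int\big(1-\lim_kh(a^k)\big)\dd\nu=W(a)=\omega(O_a).$$
The sets $O_a$ generate the Borel sets of $Z$, and $O_a\cap O_b=O_{a\vee b}$. Therefore $\omega'=\omega$. It follows that $\omega^{[j]}=\sum_{i\geq j}(1-q)q^i\nu^{[j]}=q^j\nu^{[j]}$. Thus $\nu$ satisfies \eqref{eq:levels}, and $\nu=\mu$.
\end{proof}

\begin{corollary}
Let $I$ be finite or countable. The $q$-states of $\FBL(I)$ are exactly the maps $f\mapsto\int_{[0,1]^I}f\dd\mu$, where $\mu$ is a Borel probability measure and $f$ is computed in $[0,1]_q$. Each $q$-state has exactly one representing measure concentrated on the points $t$ for which $0$ and the levels of the coordinates $t_i<1$ form an initial segment.
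\end{corollary}
\begin{proof}
Evaluation is a Borel isomorphism from $[0,1]^I$ onto the set of homomorphisms. Evaluation at $t$ attains exactly level $0$ and the levels of the coordinates $t_i<1$.
\end{proof}

\section{Conclusions and future work}

Expected truth values in product logic are characterized by normalization, lattice additivity, Hausdorff's inequalities in two variables, and one limit axiom for negation. The limit axiom is exactly what separates integrals from coherent assessments. For BL and the geometric ordinal sums, two further axioms on a normalized monotone valuation suffice on every countable algebra.

We have not treated arbitrary continuous t-norms: the proof of Theorem \ref{thm:BL} uses the fact that each tail of $[0,1]_q$ is a scaled copy of the whole. We also leave open the right form of that theorem for uncountable BL-algebras. Finally, the modal logic of \cite[\S6]{FGU} is sound for all maps satisfying S1--S4, so it remains to develop its counterpart for $\Pi$-states.

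\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma \ref{lem:chain}}
\begin{proof}
Let $M=\{a\in C\mid s(a)>0\}$. If $s(a^2)=0$, then $0\leq\nabla_a^ks(1)=1-k\,s(a)$ for all $k$, so $s(a)=0$. Thus the upper set $M$ is closed under squares, and hence is a proper filter of $C$. So it is the negative cone of a totally ordered abelian group. This group is Archimedean: if $a\in M$ and $c<1$, then $s(c^m)<s(a)$ for some $m$, whence $c^m<a$. By H\"older's theorem we may write $M=\Gamma\cap(0,1]$, where $\Gamma$ is a multiplicative group of positive reals.

If $a\notin M$, then $\nabla_b^k\nabla_cs(a)=0$. If $b\notin M$, it equals $\nabla_cs(a)$, and if $c\notin M$, it equals $\nabla_b^ks(a)$. These are nonnegative by H. The cases $b=1$ and $c=1$ are also immediate. So let $a,b,c\in M$ with $b,c<1$.

For $p,r\geq1$, the polynomial $(1-z^p)^k(1-z^r)$ is $(1-z)^{k+1}$ times a polynomial with nonnegative coefficients. Hence H gives
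\begin{equation}\label{eq:powers}
\nabla_{d^p}^k\nabla_{d^r}s(a)\geq0\qquad\text{for all }d\in M.
\end{equation}
This settles the case of cyclic $\Gamma$.

Otherwise $\Gamma$ is dense. For $d\in M$ with $\max(b,c)\leq d<1$, choose $p,r\geq1$ with $d^{p+1}<b\leq d^p$ and $d^{r+1}<c\leq d^r$. Let $0\leq i\leq k$ and $0\leq j\leq1$, not both zero, and put $x=ad^{pi+rj}$. Then
$$xd^{k+1}\leq ab^ic^j\leq x\leq d^{\min(p,r)}.$$
By Lemma \ref{lem:est}, $|s(x)-s(ab^ic^j)|\leq(k+1)/(\min(p,r)+1)$. As $d$ tends to $1$, both $p$ and $r$ tend to infinity. So the left side of \eqref{eq:powers} converges term by term to $\nabla_b^k\nabla_cs(a)$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:dense}}
\begin{proof}
Let $\chi$ be a character. Then $P=\chi^{-1}(1)$ is a prime filter, and $a\to b\in P$ implies $\chi(a)=\chi(a\wedge b)\leq\chi(b)$. So $\chi$ factors through $\FP(n)/P=\{0\}\cup G^-$, where $G$ is finitely generated. The elements at which $\chi$ is positive form the negative cone of a convex subgroup $G_0$. The map $\log\chi$ extends to an order-preserving homomorphism $G_0\to(\mathbb{R},+)$. Since $\mathbb{R}$ is divisible, it extends further to a group homomorphism $\iota:G\to\mathbb{R}$.

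Let $S$ be a finite set of terms that contains $1$ and the variables and is closed under subterms. Let $E\subseteq G$ be the set of quotients of two nonzero values $f/P$ with $f\in S$. The totally ordered group $G/G_0$ is free abelian of finite rank, and in it no nonempty product of elements below $1$ equals $1$. By Gordan's theorem of the alternative over $\mathbb{Q}$, there is a homomorphism $\zeta:G\to\mathbb{R}$ that vanishes on $G_0$ and is negative on $(E\cap G^-)\setminus G_0$.

Put $\psi_k=\exp(\iota+k\zeta)$ on $G$ and $\psi_k(0)=0$. For large $k$ we have $\psi_k\leq1$ on $E\cap G^-$. On the values of $S$, the map $\psi_k$ is then monotone and $[0,1]$-valued. It also vanishes only at $0$ and respects products and quotients. Let $t^{(k)}=(\psi_k(x_i/P))_i$. By induction on terms, $f(t^{(k)})=\psi_k(f/P)$ for all $f\in S$. This equals $\chi(f)$ if $f/P\in G_0\cup\{0\}$, and it tends to $0=\chi(f)$ otherwise.
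\end{proof}

\subsection*{Proof of Lemma \ref{lem:nest}}
\begin{proof}
Call $O\subseteq Z$ \emph{spectrally open} if it is a union of sets $O_b$. Put
$$O'=\{P\in Z\mid P\subsetneq Q\text{ for some }Q\in O\}.$$

\begin{fact}\label{fact:open}
If $O$ is spectrally open, then so is $O'$, and $\omega(O')\leq q\,\omega(O)$.
\end{fact}

To prove this, we show that
\begin{equation}\label{eq:union}
O'=\bigcup\{O_a\mid b\lhd a\text{ for some }b\text{ with }O_b\subseteq O\}.
\end{equation}
Suppose $P\in O_a$, $b\lhd a$ and $O_b\subseteq O$. In $A/P$ the element $b$ lies in a lower component than $a$. Collapsing the component of $a$ and those above it gives $Q\supsetneq P$ with $Q\in O_b$. So $P\in O'$.

Conversely, let $P\in Z$ and $P\subsetneq Q\in O_b\subseteq O$. Choose $c\in Q\setminus P$ and put
$$a=((c\to b)\to b)\to(b\vee c).$$
By Theorem \ref{thm:AM}, in any chain this term equals $c$ if $c<1$ lies in a higher component than $b$, and equals $1$ otherwise. Hence $b\lhd a$ in $A$. The first case occurs in $A/P$, by Remark \ref{rem:real}, since $c\in Q\setminus P$ and $b\notin Q$. So $P\in O_a$, which proves \eqref{eq:union}.

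If $b_1\lhd a_1$ and $b_2\lhd a_2$, then $b_1\wedge b_2\lhd a_1\wedge a_2$, as one checks in chains. Also $O_{x\wedge y}=O_x\cup O_y$. So the countable union in \eqref{eq:union} is directed. By B2, each of its members has $\omega(O_a)\leq q\,\omega(O_b)\leq q\,\omega(O)$. Fact \ref{fact:open} follows.

\smallskip
Let $U_j$ be the set of $P\in Z$ such that $A/P$ has at least $j+1$ components. Then $U_0=Z=O_0$ and $U_{j+1}=U_j'$. By Fact \ref{fact:open}, $\omega(U_j)\leq q^j$. Thus $A/P$ has finitely many components for almost every $P$, and $\omega(\cG)=1$.

Now let $E\subseteq\cG_j$ be Borel and $D=\pi_j^{-1}(E)\subseteq V_j$. We must show that
$$\omega(D\cap V_{j+1})\leq q\,\omega(D).$$
Given $\varepsilon>0$, choose $K\subseteq\cG\setminus D$, compact in $2^A$, with $\omega(K)\geq1-\omega(D)-\varepsilon$. Let $O$ be the union of all sets $O_b$ disjoint from $K$. Then $\omega(O)\leq\omega(D)+\varepsilon$.

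We claim that $E\subseteq O$. Let $Q\in E$. No $P\in K$ is contained in $Q$, since otherwise $\pi_j(P)=Q$ and $P\in D$. By compactness there are finitely many elements outside $Q$ such that every $P\in K$ contains one of them. Their join $b$ lies in every $P\in K$, and it is not in $Q$ because $Q$ is prime. Thus $Q\in O_b\subseteq O$, as claimed.

Each $P\in D\cap V_{j+1}$ is properly contained in $\pi_j(P)\in E$, so it lies in $O'$. By Fact \ref{fact:open}, $\omega(D\cap V_{j+1})\leq q(\omega(D)+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
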